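# Recovering Sparse Binary Vectors at Capacity from Generalized Group Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a $k$-sparse binary vector from non-adaptive Boolean queries, when each answer is a noisy function of the number of support elements in the query. This is generalized group testing or, equivalently, learning the relevant variables of a noisy symmetric junta. For a general monotone test function, the bounds of Cheng, Jaggi and Zhou (2022) leave even the order of the sample complexity open.

We determine its leading constant and attain it in polynomial time. For every monotone test function, the threshold for almost exact recovery is $k\ln(n/k)/C$ whenever $k\to\infty$ and $k=o(n)$, where $C$ is the capacity of the test under binomial inputs. The same threshold holds for exact recovery when $k=n^{o(1)}$. For noisy majority functions it holds for exact recovery up to $k=n^{\vartheta}$, for every $\vartheta<1$, and adaptive queries cannot improve it. For arbitrary channels, without monotonicity, we attain the threshold in polynomial time when $\ln^5k=o(\ln n)$.

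## 1 Introduction

Finding a few relevant variables from queries is a basic problem in attribute-efficient learning [UTW97] and in group testing. Formally, let $\mathbf x\in\{0,1\}^n$ be an unknown vector of Hamming weight $k$. We call its coordinates *items* and its support elements *defectives*. We choose a possibly random matrix $\mathbf A\in\{0,1\}^{m\times n}$ with rows $\mathbf A_t$, and observe conditionally independent answers
$$y_t\sim W_{\mathbf A_t^T\mathbf x},\qquad t=1,\dots,m.$$
The number $k$ and the *channel* $W=(W_0,\dots,W_k)$ are known, and both may depend on $n$ arbitrarily.

In *generalized group testing* [CJZ22], the answers are binary and
$$\mathbb P(y_t=1\mid \mathbf A)=f(\mathbf A_t^T\mathbf x)$$
for a monotone *test function* $f:\{0,\dots,k\}\to[0,1]$. This covers disjunctions, threshold and majority functions [Dam06], their noisy versions, and probit and logistic responses. General channels also cover parities and real-valued measurements.

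Throughout, $k\to\infty$ and $k=o(n)$. A scheme with output $\hat{\mathbf x}$ achieves *exact recovery* if $\max_{\mathbf x}\mathbb P(\hat{\mathbf x}\ne\mathbf x)\to0$. It achieves *almost exact recovery* if, for every $\delta>0$,
$$\max_{\mathbf x}\mathbb P\big(d_H(\hat{\mathbf x},\mathbf x)>\delta k\big)\to0 .$$
Let $I(q)$ be the mutual information between $N\sim\mathrm{Bin}(k,q)$ and $y\sim W_N$. Define
$$C=\max_{q\in[0,1]}I(q),\qquad B=\ln(n/k),\qquad m^*=\frac{kB}{C}.$$
We assume $C>0$.

**Our contributions.**

- For every monotone test function, we give a design with $(1+\varepsilon)m^*$ queries and an $O_\varepsilon(mn)$-time decoder that achieves almost exact recovery. Recovery is exact if $k=n^{o(1)}$ (Theorem 1).
- No non-adaptive scheme succeeds with $(1-\varepsilon)m^*$ queries, whatever the channel (Theorem 3).
- For noisy threshold functions, $C$ is the Shannon capacity of the noise, so the scheme is also optimal among adaptive ones. For growing thresholds, including majority, we obtain exact recovery at every polynomial sparsity (Corollaries 2 and 4).
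- For an arbitrary channel, we obtain exact recovery in polynomial time from $\frac kC\big((1+\varepsilon)\ln n+O_\varepsilon(\ln^5k)\big)$ queries (Theorem 5).

### 1.1 Discussion of results and related works

**Intuition for the threshold.** The support has about $kB$ nats of entropy. The count in a fixed query is nearly binomial, so its answer carries at most about $C$ nats. Capacity formulas of this kind go back to Malyutov [Mal78] for fixed $k$, and Scarlett and Cevher [SC17] developed a framework for growing $k$. Their decoders search over all supports. Testing each item separately is efficient, but it loses a constant factor even for disjunctions [SC18].

**Generalized group testing.** Cheng, Jaggi and Zhou [CJZ22] gave an upper bound $O(H(f)k\log n)$ and a lower bound $\Omega(h(f)k\log(n/k))$ for exact recovery, in terms of two different parameters of $f$. Their bounds agree up to constants when $f$ is bounded away from $0$ and $1$, and for several noiseless functions, including thresholds. In general they are shown to agree only up to a factor $k^{1+o(1)}$. The authors conjecture that their scheme is order-optimal. We address the finer question of the leading constant.

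**Efficient schemes for special channels.** For disjunctions, spatially coupled designs are optimal and efficiently decodable [CGHL20]. They also attain capacity for almost exact recovery under noise [CHH+24]. There, each query touches a small fraction of the items. A majority or logistic test may need a constant fraction of all items in every query. Our design handles both cases with one analysis, uniformly in $f$.

**Origins of the algorithm.** We combine rate splitting from multiple-access coding [GRUW01] with the tree search used in group testing [CN20, PS20]. Each step correlates columns with reweighted answers. It is a form of the linear estimator [PVY17], which Mazumdar and Sangwan [MS25] analyzed coordinatewise for binary signals and Gaussian designs. Two further ingredients make this work for every $f$. First, monotonicity and the definition of $C$ force $f$ to be regular on the scale of binomial fluctuations. Second, this regularity keeps errors from propagating down the tree. Theorem 5 also uses isolation by hashing [CJBJ17] and fixed reference groups [CCB+13].

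**Notation.** Information is measured in nats. For a random variable, $\|U\|_2=(\mathbb EU^2)^{1/2}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The letter $K$ denotes a constant that depends only on $\varepsilon$ and may change between lines. A quantity is $o_P(k)$ if its ratio to $k$ tends to zero in probability.

**Organization.** Section 2 presents the algorithm and the bounds. Section 3 proves Theorems 1 and 3 and Corollary 4. Section 4 lists open problems. The remaining proofs are in Appendix A.

## 2 Main results

### 2.1 Algorithm

Let $f$ be monotone, in either direction, and let $q$ attain $C$. Complementing all queries replaces $(f(s),q)$ by $(f(k-s),1-q)$, and flipping all answers replaces $f$ by $1-f$. We may therefore assume
$$q\le\tfrac12,\qquad \mu_0:=\mathbb Ef(\mathrm{Bin}(k,q_0))\le\tfrac12,\qquad\text{where } q_0=\max\{q,1/k\}.$$
Normalize $f$ by setting
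$$p=\max\{\mu_0,C/2\},\qquad \beta=\sqrt{Cp},\qquad f=p+\beta g .$$

**Parameters.** The scheme uses constants $\zeta,L,\eta,T$, chosen in Section 3, that depend only on $\varepsilon$. The decoder works with the surrogate test function
$$\tilde f=p+\beta\tilde g,\qquad \tilde g=(1-\eta)\max\{-T,\min\{T,g\}\}.$$
Let $X_1,\dots,X_k$ be iid Bernoulli$(q)$, and let $\tilde y$ equal $1$ with probability $\tilde f(\sum_iX_i)$. Write $G_r=I(X_{r+1};\tilde y\mid X_1,\dots,X_r)$. For $j=1,\dots,L$, put
$$k'=\Big\lfloor \frac kL\Big(1-\frac1L\Big)\Big\rfloor,\quad r_j=(j-1)k',\quad m_0=\Big\lfloor\frac{(1+\varepsilon)m^*}{L}\Big\rfloor,\quad b=\frac{m_0C}{k},$$
$$\theta_j=m_0G_{r_j}-3\zeta b,\qquad D_j=\lceil e^{\theta_j-\zeta b}\rceil .$$
With $F_j(s)=\mathbb E\tilde f(s+\mathrm{Bin}(k-r_j-1,q))$, define the weights
$$w_j(1,s)=\ln\frac{F_j(s+1)}{F_j(s)},\qquad w_j(0,s)=\ln\frac{1-F_j(s+1)}{1-F_j(s)} .$$

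**Design.** Take $L$ trees of depth $L$, indexed modulo $L$. Each root has $kD_1$ children. For $j\ge2$, each node at level $j-1$ has $D_j$ children. Place every item independently at a uniformly random leaf of a uniformly random tree. A node is *occupied* if some item lies at or below it.

There are $L$ batches of $m_0$ queries. In batch $i$, tree $a$ is *read at* the level $j\equiv a+i\pmod L$. For each query $t$ of the batch, each level-$j$ node $v$ of that tree draws an independent Bernoulli$(q)$ bit $X_{t,v}$. All items below $v$ use this bit as their entry in $\mathbf A_t$.

> **Algorithm 1: Successive correlation decoding**
>
> 1. Independently for each $t$, with probability $\eta$, replace $y_t$ by a fresh Bernoulli$(p)$ bit. For each tree $a$, let the list $\Lambda_0(a)$ consist of its root.
> 2. For $j=1,\dots,L$ and each tree $a$, take the batch in which $a$ is read at level $j$.
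>    - Form a *reference* $\mathcal R$ from the first $k'$ nodes, in a fixed order, of each list $\Lambda_i(a-j+i)$ with $1\le i<j$. Declare failure if a list is too short.
>    - For each query $t$ of the batch, set $\hat s_t=\sum_{v\in\mathcal R}X_{t,v}$ and $w_t=w_j(y_t,\hat s_t)$.
>    - Let $\Lambda_j(a)$ consist of the occupied children $v$ of nodes in $\Lambda_{j-1}(a)$ for which
> $$\mathrm{score}(v):=\sum_t\big[w_tX_{t,v}-\ln(1-q+qe^{w_t})\big]\ge\theta_j .$$
> 3. Return one item from each leaf in $\bigcup_a\Lambda_L(a)$.

**Theorem 1 (Monotone test functions).** Fix $\varepsilon\in(0,1]$. For every sequence of monotone test functions, the design has at most $(1+\varepsilon)m^*$ queries and Algorithm 1 achieves almost exact recovery. If $\ln k=o(\ln n)$, it achieves exact recovery.

Each level has at most $n$ occupied nodes, and tabulating the weights takes $O(Lk^2)$ operations. The decoding time is therefore $O_\varepsilon(mn)$.

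A *noisy threshold function* has $f(s)=f_0$ for $s<\tau$ and $f(s)=f_1$ for $s\ge\tau$. Here $1\le\tau\le k$, and $f_0<f_1$ are fixed. As $q$ varies, $\mathbb P(\mathrm{Bin}(k,q)\ge\tau)$ takes every value in $[0,1]$. Hence $C$ equals the Shannon capacity $C_{\rm Sh}$ of the binary channel $i\mapsto\mathrm{Bernoulli}(f_i)$.

**Corollary 2 (Noisy threshold functions).** For every $\tau$, almost exact recovery is possible in polynomial time from $(1+\varepsilon)kB/C_{\rm Sh}$ non-adaptive queries. The same number gives exact recovery if $\min\{\tau,k-\tau\}\to\infty$ and $k\le n^\vartheta$ for a fixed $\vartheta<1$.

For example, a majority of $k\le n^\vartheta$ variables with label noise $\nu<1/2$ is learned exactly from $(1+\varepsilon)k\log_2(n/k)/(1-h_2(\nu))$ queries, where $h_2$ is the binary entropy in bits.

### 2.2 Lower bounds on sample complexity

The lower bounds hold even when the error is averaged over a uniformly chosen $\mathbf x$.

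**Theorem 3 (Lower bound for every channel).** Let $\delta\in(0,1)$. A non-adaptive scheme satisfies $\mathbb P(d_H(\hat{\mathbf x},\mathbf x)>\delta k)\le\delta$ only if
$$m\ge\Big(1-\frac kn\Big)\frac{(1-\delta)^2kB-k-1}{C}.$$
In particular, almost exact recovery requires $(1-o(1))m^*$ queries.

**Corollary 4 (Adaptive queries).** For noisy threshold functions, Theorem 3 also holds for adaptive schemes.

### 2.3 Arbitrary channels

For a parity, a single defective carries almost no information about a dense query until nearly all the others are known. We handle this with geometrically shrinking levels and a separate first phase. We assume that the $W_s$ have densities, with respect to a common measure, that can be evaluated at unit cost.

**Theorem 5 (Arbitrary channels).** Fix $\varepsilon>0$. For every sequence of channels, there is a non-adaptive design with
$$m\le\frac kC\Big((1+\varepsilon)\ln n+O_\varepsilon(\ln^5k)\Big)$$
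and a decoder that achieves exact recovery in time polynomial in $m$ and $n$.

By Theorem 3, the leading constant is optimal when $\ln^5k=o(\ln n)$.

## 3 Proofs

### 3.1 Regularity of monotone test functions

Let $N\sim\mathrm{Bin}(k,q)$, $\sigma=\sqrt{kq_0}=\max\{1,\sqrt{kq}\}$ and $\alpha=\sqrt{C/p}$. Since $C\le\ln2$,
$$p\le\tfrac12,\qquad \beta\le\alpha\le\sqrt2,\qquad \alpha\beta=p\alpha^2=C.$$
We use three standard facts.

- **(F1)** $D(P\|Q)\ge H^2(P,Q):=\int(\sqrt P-\sqrt Q)^2$.
- **(F2)** A binomial law of variance $V$ has point probabilities $\lesssim V^{-1/2}$, and consecutive point probabilities differ by $\lesssim V^{-1}$. Both follow by Fourier inversion, since its characteristic function has modulus at most $e^{-2V\varphi^2/\pi^2}$ for $|\varphi|\le\pi$.
- **(F3)** Let $X_v$ be iid Bernoulli$(q)$, and let $n_v$ be positive integers with $\sum e^{2n_v}\le9k$. Then $Z=\sum n_v(X_v-q)$ satisfies $\mathbb Ee^{|Z|/\sigma}\lesssim1$. Indeed, $\ln\mathbb Ee^{\pm Z/\sigma}\le q\sigma^{-2}\sum n_v^2e^{n_v}/2\le9$.

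Define $\Psi(z)=D(\mathrm{Bernoulli}(p+\beta z)\,\|\,\mathrm{Bernoulli}(p))/C$. If a bit $y$ satisfies $\mathbb P(y=1\mid X)=p+\beta U$, then
$$I(X;y)=C\big(\mathbb E\Psi(U)-\Psi(\mathbb EU)\big).\tag{1}$$

**Lemma 6.**

(a) $|g(s)|\lesssim(1+|s-kq|/\sigma)^2$. Consequently, $\mathbb Eg(\sum n_vX_v)^8\lesssim1$ whenever $\sum n_v=k$ in (F3).

(b) If $\|U\|_2,\|V\|_2\lesssim1$, then $|\mathbb E\Psi(U)-\mathbb E\Psi(V)|\lesssim\|U-V\|_2^{1/2}$.

(c) $\operatorname{Var}g(N)\gtrsim1$ and $kq\gtrsim\sigma^2$.

*Proof.* (a) For $z\in[0,1]$, let $N_z\sim\mathrm{Bin}(k,z)$, $\mu(z)=\mathbb Ef(N_z)$ and $\nu(z)=\mathbb E\sqrt{f(N_z)}$. By (F1),
$$\mathbb E\big(\sqrt{f(N_z)}-\sqrt{\mu(z)}\big)^2\le I(z)\le C.$$
Thus $\operatorname{Var}\sqrt{f(N_z)}\le C$ and $|\nu(z)-\sqrt{\mu(z)}|\le\sqrt C$.

The integer $s$ is a median of $N_{s/k}$ [KB80]. By monotonicity, $\sqrt{f(s)}$ is a median of $\sqrt{f(N_{s/k})}$. A median lies within one standard deviation of the mean, so $|\sqrt{f(s)}-\nu(s/k)|\le\sqrt C$.

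Next, $\nu'(z)=\operatorname{Cov}(\sqrt{f(N_z)},N_z)/(z(1-z))$. Writing $z=\sin^2\varphi$, Cauchy–Schwarz gives $|d\nu/d\varphi|\le2\sqrt{Ck}$. Write $q_0=\sin^2\varphi_0$ with $\varphi_0\le\pi/4$. Then
$$|z-q_0|=|\sin(\varphi-\varphi_0)|\sin(\varphi+\varphi_0)\ge\tfrac2\pi|\varphi-\varphi_0|\sqrt{q_0}.$$
Hence $|\nu(s/k)-\nu(q_0)|\le\pi\sqrt C\,|s-kq_0|/\sigma$. Also $|\sqrt p-\sqrt{\mu_0}|\le\sqrt C$ and $|kq_0-kq|\le1$. Together,
$$|\sqrt{f(s)}-\sqrt p|\lesssim\sqrt C\,(1+|s-kq|/\sigma).$$
Multiply by $\sqrt{f(s)}+\sqrt p$ and use $C\le2p$ to obtain (a).

(b) With $\alpha'=\beta/(1-p)\le\alpha$,
$$\Psi'(z)=\alpha^{-1}\big[\ln(1+\alpha z)-\ln(1-\alpha'z)\big].$$
For every $R>0$, we have $\int_{\max\{-1,-R\}}^R\ln^2(1+z)\,dz\lesssim R^3$. After rescaling, $\int\Psi'^2\lesssim R^3$ over the part of $[-R,R]$ in the domain of $\Psi$. By Cauchy–Schwarz,
$$|\Psi(z)-\Psi(z')|\lesssim\max\{|z|,|z'|\}^{3/2}|z-z'|^{1/2}.$$
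Hölder's inequality now gives (b).

(c) Since $q$ attains $C$, (1) and (b) give
$$1=\mathbb E\Psi(g(N))-\Psi(\mathbb Eg(N))\lesssim(\operatorname{Var}g(N))^{1/4}.$$
If $kq\ge1$, then $kq=\sigma^2$. Otherwise, (a) and Cauchy–Schwarz give
$$1\lesssim\mathbb E(g(N)-g(0))^2\lesssim\mathbb P(N\ne0)^{1/2}\le\sqrt{kq}.\qquad\square$$

**Lemma 7 (Stability).** Let $N_0\sim\mathrm{Bin}(u,q)$, with $u\ge k/2$, be independent of a pair of integer random variables $(V,V')$. Suppose that $\mathbb E|V-V'|\le\rho\sigma$, and that $g(N_0+V)$ and $g(N_0+V')$ have fourth moments $\lesssim1$. Then
$$\|g(N_0+V)-g(N_0+V')\|_2\lesssim\rho^{1/4}.$$

*Proof.* Let $g_R$ be $g$ clipped to $[-R,R]$. It is monotone, so its absolute increments sum to at most $2R$. By (F2) and Lemma 6(c),
$$\mathbb E|g_R(N_0+V)-g_R(N_0+V')|\lesssim R\rho.$$
The second moment of this difference is therefore $\lesssim R^2\rho$. The clipping errors have second moments $\lesssim R^{-2}$. Take $R=\rho^{-1/4}$. $\square$

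**Lemma 8 (Information in the levels).** There is an absolute constant $c_0>0$ with the following property. Given $\zeta>0$, let $L$, $T$ and $1/\eta$ be sufficiently large in terms of $\zeta$. Then, for large $k$,
$$G_r\ge\frac{c_0C}{k}\ \text{ for all } r,\qquad \sum_{j=1}^LG_{r_j}\ge(1-\zeta)\frac{LC}k .$$

*Proof.* The $X_i$ are independent and enter symmetrically, so $G_r$ is nondecreasing in $r$. The eighth-moment bound gives
$$\|(1-\eta)g(N)-\tilde g(N)\|_2\lesssim T^{-3},\qquad\|g(N)-\tilde g(N)\|_2\lesssim\eta+T^{-3}.\tag{2}$$
In particular, $\operatorname{Var}\tilde g(N)\gtrsim1$.

Let $N'$ be an independent copy of $N$. By the Paley–Zygmund inequality, $|\tilde g(N)-\tilde g(N')|\ge c_1$ with probability at least $c_1$, for an absolute $c_1>0$. On this event $N\ne N'$. By (F2), $\mathbb P(0<|N-N'|\le c_2\sigma)\le c_1/2$ for a small absolute $c_2$. Monotonicity now gives
$$2|\operatorname{Cov}(\tilde g(N),N)|=\mathbb E\big[|\tilde g(N)-\tilde g(N')|\,|N-N'|\big]\gtrsim\sigma .$$
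We have $F_1(1)-F_1(0)=\beta\operatorname{Cov}(\tilde g(N),N)/(kq(1-q))$. By Lemma 6(a), both $F_1(0)$ and $F_1(1)$ are $\lesssim p$. By (F1),
$$G_0\ge q(1-q)\Big(\sqrt{F_1(1)}-\sqrt{F_1(0)}\Big)^2\gtrsim\frac{q\beta^2\sigma^2}{p(kq)^2}\ge\frac Ck .$$

For the second claim, the monotonicity of $G_r$ and the chain rule give
$$\frac kL\sum_jG_{r_j}\ge\sum_{r<r_L}G_r=I(X_1,\dots,X_{r_L};\tilde y).$$
Let $U=\mathbb E[\tilde g(N)\mid X_1,\dots,X_{r_L}]$, where $N=\sum X_i$. For large $k$, we have $k-r_L\le3k/L$. Apply Lemma 7, resampling the last $k-r_L$ bits. Together with (2) and Jensen's inequality, this gives
$$\|U-g(N)\|_2\lesssim\eta+T^{-3}+L^{-1/8}.$$
By (1) and Lemma 6(b), the mutual information above is at least $(1-\zeta)C$. $\square$

### 3.2 Proof of Theorem 1

Set $\zeta=\min\{c_0/5,\varepsilon/20\}$, and choose $L$ and $\eta$ as in Lemma 8. Then take $T$ large enough for both Lemma 8 and Lemma 9 below. We have $b=(1+\varepsilon+o(1))B/L$. For large $n$, Lemma 8 gives
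$$\ln D_j\ge\zeta b,\qquad\sum_j\ln D_j\ge(1-5\zeta)Lb\ge(1+\varepsilon/3)B.\tag{3}$$

**The placement.** Call a defective *lonely* if no other defective has the same level-1 ancestor, and *crowded* otherwise. Let $n_v$ count the defectives below a level-1 node $v$, and put
$$\delta_0=\frac1k\sum_{v:\,n_v\ge2}e^{2n_v}.$$
Since $\mathbb P(n_v=i)\le(LD_1)^{-i}/i!$, we have $\mathbb E\delta_0\lesssim1/D_1$. By (3) and the inequalities of Markov and Chebyshev, the following hold with probability $1-o(1)$:

1. Every tree contains $k/L\pm k^{2/3}$ defectives.
2. $\delta_0\le D_1^{-1/2}$.
3. At most $k(n/k)^{-\varepsilon/6}$ defectives share a leaf with another item.

Fix such a placement. If $\ln k=o(\ln n)$, then for large $n$ these conditions force $\delta_0=0$, and no defective shares a leaf.

**Scores of defectives.** Fix a level $j$ and a tree $a$. Fix also a *deterministic* reference $\mathcal R$, consisting of $k'$ occupied level-$i$ nodes of tree $a-j+i$ for each $1\le i<j$. Let $d$ be the number of its nodes that lie above no lonely defective.

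Let $\mathcal U$ be a set of $u\le k/L$ lonely defectives in tree $a$. The total score of their level-$j$ ancestors, computed with $\mathcal R$, is a sum of $m_0$ iid terms. Let $\xi$ denote one term.

**Lemma 9.** If $T$ is large enough in terms of $\zeta,L,\eta$, then
$$\mathbb E\xi\ge u\Big(G_{r_j}-\frac{\zeta C}k\Big)-KC\Big(\sqrt{d/k}+\delta_0^{1/8}\Big).\tag{4}$$
For $z\in(0,1]$, the total score is below $m_0(\mathbb E\xi-zV)$ with probability at most $\exp(-m_0Vz^2/K)$, where $V=C$. If $u=1$, the same holds with $V=C/k$.

*Proof.* Write $r=r_j$ and $\kappa(w)=\ln(1-q+qe^w)-qw$. Let $Z$ be the sum of the centered bits of $\mathcal U$. Then
$$\xi=w_j(y,\hat s)Z-u\,\kappa(w_j(y,\hat s)).$$
Abbreviate $w_y=w_j(y,s)$ and $\kappa_y=\kappa(w_y)$, regarded as functions of $s\in\{0,\dots,r\}$. Set $\alpha_1=\alpha$ and $\alpha_0=\beta$.

*Step 1: the weights are small and smooth.* Write $F_j=p+\beta h$. Then $|h|\le T$ and $F_j\in[\eta p,1-\eta/2]$. The binomial in the definition of $F_j$ has variance $\gtrsim\sigma^2/L$. By monotonicity and (F2), the first differences of $h$ are $\lesssim T\sqrt L/\sigma$, and its second differences are $\lesssim TL/\sigma^2$. Hence, for some $M\lesssim T\sqrt L/\eta$,
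$$|e^{\pm w_y}-1|\le\frac{M\alpha_y}\sigma,\qquad 0\le\kappa_y\le q(e^{w_y}-1)(1-e^{-w_y})\le\frac{M^2\alpha_y^2}k.\tag{5}$$

Let $N_1$ be the number of defectives in the query, and put $\gamma=(1-\eta)g(N_1)$. Given the design bits, the processed answer equals $1$ with probability $p+\beta\gamma$. Therefore
$$\mathbb E[\xi\mid\text{bits}]=C\Big[\big(\phi_1(\hat s)+\phi_2(\hat s)\gamma\big)\frac Z\sigma+\big(\phi_3(\hat s)+\phi_4(\hat s)\gamma\big)\frac uk\Big],\tag{6}$$
where
$$\phi_1=\frac{\sigma(pw_1+(1-p)w_0)}C,\qquad\phi_2=\frac{\sigma\beta(w_1-w_0)}C,$$
$$\phi_3=-\frac{k(p\kappa_1+(1-p)\kappa_0)}C,\qquad\phi_4=-\frac{k\beta(\kappa_1-\kappa_0)}C.$$
By (5), $|\phi_2|\le2M$ and $|\phi_3|,|\phi_4|\le2M^2$. We claim that, for each $i$,
$$|\phi_i|\le K,\qquad|\phi_i(s+1)-\phi_i(s)|\le K/\sigma.\tag{7}$$

To see this, regard $\ln F_j$ and $\ln(1-F_j)$ as functions of $h$. Their first two derivatives are bounded by $K\alpha$ and $K\beta$, respectively. The function $p\ln F_j+(1-p)\ln(1-F_j)$ has second derivative bounded by $KC$, and its first derivative vanishes at $h=0$. Its first derivative is therefore also bounded by $KC$.

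The difference bounds on $h$ now give (7) for $\phi_1$ and $\phi_2$. They also show that $w_y$ has increments at most $K\alpha_y/\sigma^2$. Since $|\kappa'(w)|\le q|e^w-1|$, the increments of $k\kappa_y$ are at most $K\alpha_y^2/\sigma$. This gives (7) for $\phi_3$ and $\phi_4$.

*Step 2: comparison with an ideal experiment.* Keep the bits of the lonely defectives, and give every crowded defective a fresh independent bit. The resulting $k$ bits are iid. Let $N^*$ be their sum.

The reference lies above $r-d$ distinct lonely defectives. Add $d$ further defectives outside $\mathcal U$, which is possible because $u\le k-r$. Let $s^*$ be the sum of these $r$ ideal bits. Then $\hat s-s^*$ is a difference of two $\mathrm{Bin}(d,q)$ variables, so
$$\|\hat s-s^*\|_2\le2\sigma\sqrt{d/k}.$$

Splitting a node among its children does not increase $\sum e^{2n_v}$, taken over nodes with $n_v\ge1$. So (F3) and Lemma 6(a) apply to $N_1$. The contributions of the crowded defectives to $N_1$ and $N^*$ have equal means and variances at most $\delta_0\sigma^2$. Lemma 7 gives
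$$\|g(N_1)-g(N^*)\|_2\lesssim\delta_0^{1/8}.$$
By (7), (F3) and Hölder's inequality, replacing $(\hat s,N_1)$ by $(s^*,N^*)$ changes the expectation of (6) by at most $KC(\sqrt{d/k}+\delta_0^{1/8})$.

*Step 3: comparison with the surrogate.* Next, replace $(1-\eta)g(N^*)$ by $\tilde g(N^*)$. The expectation of (6) becomes exactly $uG_r$, because each score term is now the conditional information density.

To bound the change, use exchangeability to replace $Z$ by $u/(k-r)$ times the centered sum of the $k-r$ bits outside $s^*$. By (2), the change is
$$\lesssim\frac{uC}k\,T^{-3}(LM+M^2)\lesssim\frac{uC}k\cdot\frac{L^{3/2}}{\eta^2T}.$$
For large $T$, this is at most $\zeta uC/k$. This proves (4).

*Step 4: concentration.* By (5), $|\xi|\le K\alpha_y(|Z|/\sigma+u/k)$. Also,
$$\mathbb E[\alpha_y^2\mid\text{bits}]\lesssim C(1+|g(N_1)|).$$
By (F3) and Cauchy–Schwarz, $\mathbb E[\xi^2e^{\lambda|\xi|}]\le KC$ for $0\le\lambda\le1/K$.

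If $u=1$, then $|\xi|\le K$, $\mathbb EZ^2/\sigma^2\le1/k$ and $\mathbb E[|g(N_1)|\mid Z]\lesssim1$. The bound then improves to $KC/k$.

In either case, $\mathbb Ee^{-\lambda\xi}\le\exp(-\lambda\mathbb E\xi+K\lambda^2V)$. Chernoff's bound with $\lambda=z/(2K)$ completes the proof. $\square$

**Induction over the levels.** Call a node *false* if no defective lies below it. We show that every list $\Lambda_j(a)$ contains $o_P(k)$ false nodes, and misses the ancestors of $o_P(k)$ lonely defectives of tree $a$. It follows that each list has between $k'$ and $2k$ nodes with probability $1-o(1)$. Assume the claim for the levels before $j$.

The bits of a false level-$j$ node are independent of all answers and of all bits at earlier levels. Given those variables, $e^{\mathrm{score}(v)}$ has mean $1$. When the earlier lists have at most $2k$ nodes, there are at most $2kD_j$ candidates. The expected number of false nodes accepted is then at most
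$$2kD_je^{-\theta_j}\le4ke^{-\zeta b}=o(k).\tag{8}$$

For missed defectives, fix $\delta\in(0,1/(2L))$ and set $u=\lceil\delta k\rceil$. The actual reference depends on the answers, so we take a union bound over references. Choose $\delta'>0$ small enough that, for $d\le\delta'k$ and large $n$, the last term of (4) is at most $\zeta\delta C$.

If all $u$ scores are below $\theta_j$, their sum is below $m_0(\mathbb E\xi-\zeta\delta C)$. For fixed $(\mathcal R,\mathcal U)$, Lemma 9 bounds this probability by $\exp(-\delta^2kB/K)$.

A pair $(\mathcal R,\mathcal U)$ with $d\le\delta'k$ is specified by two subsets of the defectives and at most $\delta'k$ further nodes, chosen from at most $n$ occupied nodes. The number of pairs is therefore at most
$$4^k\Big(\frac{en}{\delta'k}\Big)^{\delta'k}\le\exp(\delta'kB+3k).$$
Take also $\delta'\le\delta^2/(2K)$. Since $B\to\infty$, the union bound tends to zero.

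By induction, the actual reference has $d=o_P(k)$. So, with probability $1-o(1)$, fewer than $u$ lonely defectives are newly missed. As $\delta$ is arbitrary, the induction is complete. Properties 2 and 3 of the placement now give almost exact recovery.

**Exact recovery.** Suppose $\ln k=o(\ln n)$. If all earlier lists consist exactly of the ancestors of defectives, the actual reference equals one fixed reference with $d=0$. For that reference, Lemma 9 with $u=1$ bounds the probability of missing any defective by $k\exp(-b\zeta^2/K)=o(1)$. The bound (8) is also $o(1)$. By induction, every list is correct with probability $1-o(1)$, and so is the output. $\square$

### 3.3 Proofs of Theorem 3 and Corollary 4

Consider a query with $\chi$ ones, where $0<\chi<n$; other queries carry no information. Put $z=\chi/n$. Let $P_u$ be the mass function of $\mathrm{Bin}(u,z)$, and let $M_u=\max_iP_u(i)$. The identity
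$$uP_{u-1}(i)=(u-i)P_u(i)+(i+1)P_u(i+1)$$
gives $M_{u-1}\le\frac{u+1}uM_u$. Since $\chi$ is a mode of $P_n$, the probability that the query contains $s$ defectives is
$$P_k(s)\frac{P_{n-k}(\chi-s)}{P_n(\chi)}\le P_k(s)\frac{M_{n-k}}{M_n}\le\frac n{n-k}P_k(s).$$
Let $Q=\sum_sP_k(s)W_s$. The information in the answer is at most
$$\frac n{n-k}\sum_sP_k(s)D(W_s\|Q)\le\frac{nC}{n-k}.$$
By conditional independence, $I(\mathbf x;\mathbf y\mid\mathbf A)\le mnC/(n-k)$.

A Hamming ball of radius $\delta k$ contains at most $V=\exp(\delta kB+k)$ points, and $\ln\binom nk\ge kB$. The distance-based Fano inequality [DW13] states that
$$I(\mathbf x;\hat{\mathbf x})+\ln2\ge\mathbb P\big(d_H(\hat{\mathbf x},\mathbf x)\le\delta k\big)\ln\Big(\tbinom nk\big/V\Big).$$
Theorem 3 follows.

For a noisy threshold function, the answer depends on $\mathbf x$ only through the bit $\mathbf 1\{\mathbf A_t^T\mathbf x\ge\tau\}$. It therefore carries at most $C_{\rm Sh}$ nats, even given the past. The chain rule and the same Fano inequality prove Corollary 4. $\square$

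## 4 Conclusion and open problems

For every monotone test function, $k\ln(n/k)/C$ is the sharp threshold for almost exact recovery from non-adaptive queries, and it is attained in polynomial time. It is also the threshold for exact recovery when $k=n^{o(1)}$, and for noisy majority at every polynomial sparsity.

We do not determine the leading constant for exact recovery with a general $f$ and $k=n^\vartheta$. It cannot always be given by $m^*$, since disjunctions need more queries when $\vartheta$ is large [CGHL20]. It also remains open whether the term $\ln^5k$ in Theorem 5 can be reduced to $O(\ln k)$.

## A Proofs

### A.1 Missing proof from Section 2.1

*Proof of Corollary 2.* The first claim is Theorem 1. In the rest of the proof, implicit constants may depend on $f_0$ and $f_1$. By complementing queries and flipping answers, assume $\tau\le(k+1)/2$.

Fix a small $\delta>0$. Run the scheme of Theorem 1 with $\varepsilon/2$, and pad or trim its output to a set $\hat S$ of size $k$. With probability $1-o(1)$, the true support $S$ satisfies $d:=|S\setminus\hat S|\le\delta k$. Condition on such an $\hat S$.

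The design includes $m'$ further queries with iid Bernoulli$(z)$ entries, where $z=\tau/k$. Put $\omega=3+2\sqrt{\delta\tau}$. Let $\hat s_t^{(i)}$ count the items of $\hat S\setminus\{i\}$ in query $t$. Return the $k$ items with the largest values of
$$\sum_t(A_{t,i}-z)\,y_t\,\mathbf 1\{|\hat s_t^{(i)}-\tau|\le\omega\}.$$
Each summand is bounded by $1$. By (F2), its second moment is $\lesssim z\omega/\sqrt\tau$. For $i\notin S$, its mean is zero.

For $i\in S$, let $s^{(i)}$ count the items of $S\setminus\{i\}$ in the query. The mean of a summand is
$$z(1-z)(f_1-f_0)\,\mathbb P\big(s^{(i)}=\tau-1,\ |\hat s^{(i)}-\tau|\le\omega\big).$$
The value $\tau-1$ is a mode of $\mathrm{Bin}(k-1,z)$, so it has probability $\gtrsim\tau^{-1/2}$.

Given $s^{(i)}=\tau-1$, the difference $\hat s^{(i)}-s^{(i)}$ is a $\mathrm{Bin}(d,z)$ variable minus an independent hypergeometric variable with $d$ or $d-1$ draws. Its mean lies in $[0,2]$ and its variance is at most $2\delta\tau$. By Chebyshev's inequality, the window condition holds with conditional probability at least $1/2$. The mean of a summand is therefore $\gtrsim z/\sqrt\tau$.

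By Bernstein's inequality and a union bound over the items, every defective outscores every other item with probability $1-o(1)$, for some
$$m'=O\Big(\frac{\omega\sqrt\tau}z\ln n\Big)=O\big((\sqrt\delta+\tau^{-1/2})\,k\ln n\big).$$
Since $B\ge(1-\vartheta)\ln n$ and $\tau\to\infty$, this is at most $\varepsilon m^*/2$ for small $\delta$ and large $n$. $\square$

### A.2 Missing proof from Section 2.3

*Proof of Theorem 5.* Let $q\le1/2$ attain $C$, complementing queries if necessary.

**An information inequality.** Let $X\sim\mathrm{Bernoulli}(q)$, let $y\sim P_X$, and let $Q$ be the marginal law of $y$. Put $\iota=\ln(P_X(y)/Q(y))$ and $J=\mathbb E\iota$. For $\lambda\in(0,1)$ and $0\le z\le1/q$,
$$1+(1-\lambda)(z-1)-z^{1-\lambda}\ge\lambda(1-\lambda)q^\lambda(z\ln z-z+1).$$
Indeed, both sides and their first derivatives vanish at $z=1$, and their second derivatives are ordered. Apply this to $z=P_X(y)/Q(y)$ under the product of the marginals to obtain
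$$\mathbb Ee^{-\lambda\iota}\le1-\lambda(1-\lambda)q^\lambda J.\tag{9}$$
At $\lambda=1/2$, convexity of $H^2$ gives
$$1-\mathbb Ee^{-\iota/2}=\tfrac12\mathbb EH^2(P_X,Q)\le qH^2(P_0,P_1).$$
Hence $J\le4\sqrt q\,H^2(P_0,P_1)$.

**States.** A *state* is a pair $\omega=(u,s)$ of nonnegative integers with $u+s\le k-1$. It describes a defective for which $u$ other defectives have unknown iid bits, while the remaining ones contribute $s$. Define $\iota_\omega$ and $J(\omega)$ as above, using $P_x=\mathbb EW_{s+x+\mathrm{Bin}(u,q)}$. Set $\iota_\omega=-\infty$ where the marginal density vanishes.

Both $s$ and $s+1$ are modes of $\mathrm{Bin}(k,\frac{s+1}{k+1})$, so each has probability at least $1/(k+1)$. By (F1) and the triangle inequality, $H^2(W_s,W_{s+1})\le2(k+1)C$. By joint convexity of $H^2$,
$$J(\omega)\le16k\sqrt q\,C.\tag{10}$$

Let $G(\rho)=\mathbb EJ(\omega)$ when the bit of each other defective is hidden independently with probability $\rho$. The function $G$ is nonincreasing. For uniform $\rho$, the number of revealed bits is uniform on $\{0,\dots,k-1\}$. The chain rule therefore gives $\int_0^1G=C/k$. With (10), this implies
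$$\ln(1/q)\lesssim\ln k,\qquad\int_{k^{-3}}^1G(\rho)\,d\rho\ge(1-o(1))\frac Ck.\tag{11}$$

Hash the items uniformly into $k^3$ bins. With probability at least $1-1/k$, the defectives land in distinct bins. Condition on this event.

**Phase 1: finding the bins.** By (11), some $\rho\in[k^{-3},1]$ has $\rho G(\rho)\gtrsim C/(k\ln k)$. For this $\rho$,
$$G(\rho)=\int_0^{16kC}\mathbb P(J(\omega)\ge z)\,dz.$$
The range $z<G(\rho)/2$ contributes at most half of the integral. The endpoints of the remaining range have ratio polynomial in $k$. Hence there is $J_0>0$ for which $\psi:=\rho\,\mathbb P(J(\omega)\ge J_0)$ sat(J(\omega)\ge J_0)$ satisfies
$$\psi J_0\gtrsim\frac C{k\ln^2k},\qquad\psi\gtrsim\frac1{k^2\ln^2k}.$$

Use $R=\lceil2\ln k/\psi\rceil\le k^3$ blocks of $\ell=\lceil c_3\ln^2k/J_0\rceil$ queries, where $c_3$ is a large absolute constant. Since $J_0\le\ln2$, this takes $O(k\ln^5k/C)$ queries.

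In each block, every bin is *active* independently with probability $\rho$. An active bin draws a fresh Bernoulli$(q)$ bit for every query. An inactive bin draws one such bit for the whole block. Items use the bit of their bin. Accept a bin if, in some block where it is active and for some state $\omega$, the sum of $\iota_\omega$ over the block is at least $9\ln k$.

For a bin without defectives, the exponential of this sum has mean at most $1$. A union bound over $k^3$ bins, $k^3$ blocks and $k^2$ states shows that some such bin is accepted with probability at most $1/k$.

With probability at least $1-k^{-2}$, a given defective's bin is active in a block whose true state has $J(\omega)\ge J_0$. Apply (9) with $\lambda=1/\ln k$. By (11), that block then accepts the bin with probability at least $1-k^{-2}$. So Phase 1 finds exactly the $k$ correct bins with probability $1-O(1/k)$.

**Phase 2: finding the items.** Fix a small $\gamma>0$, and put $\rho_j=(1-\gamma)^j$. Let $L=O_\gamma(\ln k)$ be the least integer with $\rho_{L-1}\le k^{-3}$. Define $I_j=(\rho_{j-1}-\rho_j)G(\rho_{j-1})$. By monotonicity and (11), for large $k$,
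$$\sum_{j=1}^LI_j\ge(1-\gamma)\int_{\rho_{L-1}}^1G\ge(1-2\gamma)\frac Ck .$$
Choose $\lambda\gtrsim\gamma/\ln k$ with $(1-\lambda)q^\lambda\ge1-\gamma$. For $m_2$ queries, set
$$\theta_j=(1-\gamma)m_2I_j-\frac{2\ln k}\lambda,\qquad D_j=\max\{1,\lfloor e^{\theta_j}/k^2\rfloor\}.$$
Then $\sum_j\ln D_j\ge(1-3\gamma)m_2C/k-O_\gamma(\ln^3k)$. This is at least $\ln n$ for some
$$m_2=\frac{k\,(\ln n+O_\gamma(\ln^3k))}{(1-3\gamma)C}.$$
We can therefore give the items distinct labels in $\prod_j\{1,\dots,D_j\}$.

In each query, every bin independently selects level $j\le L$ with probability $\rho_{j-1}-\rho_j$. It then draws one Bernoulli$(q)$ bit for each possible value of the $j$th digit, and each of its items uses the bit of its own digit. With the remaining probability, the bin selects no level and uses one fresh bit for all its items.

Decode the digits of the $k$ defectives in the order $j=1,\dots,L$. Suppose the earlier digits are correct and $D_j>1$. Then the bits of all defectives whose bins selected a level below $j$ are known. Each other defective is thus hidden independently with probability $\rho_{j-1}$, and the decoder knows the resulting state in every query.

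For each accepted bin, score every value of digit $j$ that occurs among its items, by summing $\iota_\omega$ over the queries in which the bin selected level $j$. Keep the highest score. By (9), the true value scores below $\theta_j$ with probability at most
$$\exp\big(\lambda\theta_j-\lambda(1-\gamma)m_2I_j\big)=k^{-2}.$$
The bits of a wrong value are independent of the answers and states. So some wrong value reaches $\theta_j$ with probability at most $D_je^{-\theta_j}\le k^{-2}$.

These bounds concern scores computed with the true earlier digits, so they control the first error. The total failure probability is at most $2L/k=o(1)$. Neither phase's queries depend on any answer, and both decoders run in polynomial time. Choosing $\gamma$ with $(1-3\gamma)^{-1}\le1+\varepsilon$ proves the theorem. $\square$
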